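# Resale-Proof Online Pricing with Reserve Price Constraint for Personal Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data broker who learns prices online may sell answers cheaply before she knows their value. Those answers can later be combined and resold in competition with her. We ask what it costs to learn if no posted price may exceed the total price of earlier sales from which the current query can be answered. For linear market values with $n$ features and $T$ rounds, the optimal regret without this requirement grows as $\log\log T$. With it, we prove that the deterministic minimax regret is $\Theta(T^{(n+1)/(n+3)}+\sqrt{\delta}\,T)$, where $\delta$ bounds the uncertainty in market values and the hidden constants are absolute. Randomization can save at most a factor $O(n^3)$, even against queries fixed in advance. For fixed $n$, we also determine the optimal regret when a given resale margin is tolerated, and we show that ellipsoid-sized memory forces nearly linear regret on deterministic mechanisms. If arbitrage is excluded only within each round, the minimax regret is $\Theta(n\log(T/n))$ for $2\le n\le T/2$.

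## I. Introduction

In a personal data market, a broker sells noisy answers to queries and compensates the data owners for their loss of privacy. Answers can be copied and combined, so the basic requirement in query pricing is *arbitrage freeness*: a query must not cost more than a collection of queries that determines it [2]–[4]. A broker must also discover what queries are worth. Niu, Zheng, Wu, Tang, and Chen [1] formulated this task as contextual dynamic pricing, with the privacy compensations as features and their total as a reserve price. They treated arbitrage as a separate line of work.

However, the two goals conflict. In the one-dimensional experiment of [1], all queries have the same feature vector. The first is sold at price 1, while the posted prices average 1.409. If these queries are interchangeable, the first consumer can undercut the broker from then on. In this paper, we ask: *how much regret is unavoidable if the broker's prices must be free of arbitrage with respect to her own past sales?* We call such prices resale-proof.

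There are three challenges. The first is that underpricing becomes irreversible. Optimal unconstrained mechanisms [5], [6] explore with low prices, because a small discount costs less than a lost sale. Here a discount caps the price of the same query in every later round, and also the prices of larger queries that it helps to answer.

The second challenge is that a broker who explores from above learns slowly. A rejection removes only a thin cap from her knowledge set. Such cuts are too shallow for the ellipsoid method, and a cap of depth $\epsilon$ at a vertex has volume only of order $\epsilon^n$.

The third challenge concerns lower bounds. A randomized broker can experiment on queries that are unlikely to recur. A hard sequence fixed in advance must punish a cheap sale without knowing which query was sold cheaply.

Our mechanism posts a fixed percentage below the largest market value still considered possible. We count its rejections by following the volumes of a convex body and of its polar together. For the lower bound, we build a query sequence in which any cheap early sale can be completed to one and the same later query.

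The contributions are as follows.

- The deterministic minimax regret of resale-proof pricing is $\Theta(T^{(n+1)/(n+3)}+\sqrt\delta\,T)$, uniformly in $n$, $T$, and $\delta$. For fixed $n$, randomized mechanisms have the same rate (Theorem 1). To our knowledge, no regret bounds were previously known under this constraint.
- If resale margins up to a fraction $\gamma$ are tolerated, the rate for fixed $n$ is $\min\{T^{(n+1)/(n+3)},\gamma^{-(n+1)/2}\}+\log\log T$ (Theorem 2).
- Excluding arbitrage only within each round already raises the minimax regret to $\Theta(n\log(T/n))$ (Theorem 3).
- For fixed $n\ge2$, a deterministic resale-proof mechanism with $b$ bits of memory has regret $\Omega(T(b+\log T)^{-2/(n-1)})$ (Theorem 4).

For fixed $n\ge 2$ and no uncertainty, this gives three distinct regimes.

| Arbitrage excluded | Minimax regret |
|---|---|
| None | $\Theta(\log\log T)$, by [5], [6] |
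| Within a round | $\Theta(\log T)$ |
| Against past sales | $\Theta(T^{(n+1)/(n+3)})$ |

Section II gives the model and the design principles. Section III presents the mechanism and proves its optimality. Section IV treats the two weaker requirements. Section V discusses related work, and Section VI concludes.

## II. Technical Overview

### A. System Model

We use the market of [1]. The data owners are divided into $n$ fixed groups, which may be singletons. In round $t\in[T]$, a consumer submits a query with feature vector
$$\mathbf x_t\in\mathcal X=\{\mathbf x\in\mathbb R^n:\mathbf x\ge 0,\ 0<\|\mathbf x\|_1\le1\}.$$
Its $i$-th coordinate is the compensation owed to group $i$, and the reserve price is $q_t=\|\mathbf x_t\|_1$. The broker posts $p_t\ge q_t$. A deal occurs if $p_t$ is at most the market value $v_t$. The broker observes only whether a deal occurred.

A collection of queries *covers* $\mathbf x$ if the sum of their feature vectors is at least $\mathbf x$ in every coordinate. For a concrete market, suppose that each group holds a statistic. Query $\mathbf x$ returns statistic $i$ with independent Gaussian noise of precision (inverse variance) $x_i$, and compensation equals precision. Precisions add under weighted averaging, so a covering collection can be used to answer $\mathbf x$. This is an $n$-dimensional version of the market in [4].

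More generally, suppose each group's compensation function is arbitrage-free in the sense of [3]. Then any collection that determines a query also covers it, so our mechanisms protect those markets too.

### B. Problem Formulation

Market values follow the linear model
$$v_t=\langle\mathbf x_t,\theta^*\rangle+\delta_t,\qquad \theta^*\in[1,2]^n,\qquad|\delta_t|\le\delta\le1 .$$
The weights $\theta^*$ are unknown revenue-to-cost ratios, while $T$ and $\delta$ are known. Following [1], the regret in round $t$ is
$$R_t=\begin{cases}0&\text{if }q_t>v_t,\\ v_t-p_t\mathbf 1\{p_t\le v_t\}&\text{otherwise.}\end{cases}$$
Under uncertainty, [1] benchmarks against the best expected revenue, which changes $R_t$ by at most $2\delta$.

An *instance* specifies $\theta^*$, the queries, and the $\delta_t$. The worst-case regret of a mechanism is the supremum of $\mathbb E\sum_tR_t$ over instances. When $\delta=0$, we always have $v_t\ge q_t$, and hence $R_t\ge v_t-p_t$.

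**Definition 1.** A mechanism is *$\gamma$-resale-proof* if the following holds in every run. Whenever $S\subseteq[t-1]$ is a set of rounds with deals and $\sum_{s\in S}\mathbf x_s\ge\mathbf x_t$,
$$p_t\le(1+\gamma)\sum_{s\in S}p_s. \tag{1}$$
It is *resale-proof* if this holds with $\gamma=0$.

When (1) fails, the holders of the answers in $S$ can undercut the broker and recover their whole cost, plus a margin $\gamma$, from a single resale. The condition involves only actual sales, and each sale appears at most once in a cover.

**Definition 2.** A *menu* is a function $P:\mathcal X\to\mathbb R$. It is *arbitrage-free* if $P(\mathbf x)\le\sum_jP(\mathbf y_j)$ whenever $\sum_j\mathbf y_j\ge\mathbf x$.

We write $h_K(\mathbf x)=\max_{\theta\in K}\langle\mathbf x,\theta\rangle$ for the support function of $K$, and $K^\circ=\{\mathbf y:h_K(\mathbf y)\le1\}$ for its polar. We also put
$$\Lambda=T^{(n+1)/(n+3)}.$$
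Asymptotic notation hides absolute constants unless it carries the subscript $n$ or $n$ is said to be fixed.

### C. Design Principles

Consider first $n=1$. A sale at $\epsilon$ below the market value can cost $\epsilon T$, since the query may be repeated. The broker therefore descends from the top in steps of size $\epsilon$ and suffers about $1/\epsilon$ rejections. This is the familiar markdown trade-off, with regret of order $\sqrt T$.

For $n\ge2$, descending from the top means pricing just below the support function of the knowledge set. A support function is subadditive, and it decreases as the set shrinks. These are the properties that (1) calls for.

It remains to count how many caps of depth $\epsilon$ can be removed in succession. Such a cap of a ball has volume of order $\epsilon^{(n+1)/2}$, and we show that this is the correct amortized volume for every body. Balancing $\epsilon T$ against $\epsilon^{-(n+1)/2}$ gives $\Lambda$.

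## III. Fundamental Design Under Linear Market Value Model

### A. Support Function Based Pricing Mechanism

> **Algorithm 1: Resale-Proof Personal Data Pricing**
>
> **Input:** $\mathcal K_1=[1,2]^n$ and a parameter $\epsilon>0$ with $\epsilon\ge\sqrt\delta$.
>
> For $t=1,\dots,T$:
> 1. Receive $\mathbf x_t$. Compute $q_t=\|\mathbf x_t\|_1$ and $\bar p_t=h_{\mathcal K_t}(\mathbf x_t)$.
> 2. Post $p_t=\max\{q_t,(1-2\epsilon)\bar p_t\}$.
> 3. If $p_t$ is rejected, $p_t>q_t$, and $q_t\ge\epsilon$, make the *cut* $\mathcal K_{t+1}=\{\theta\in\mathcal K_t:\langle\mathbf x_t,\theta\rangle\le(1-\epsilon)\bar p_t\}$.
> 4. Otherwise, set $\mathcal K_{t+1}=\mathcal K_t$.

Note that $q_t\le\bar p_t\le2q_t$. In particular, for $\epsilon\ge1/4$ the mechanism posts reserve prices and never cuts.

**Lemma 1.** *The menus $P_t(\mathbf x)=\max\{\|\mathbf x\|_1,(1-2\epsilon)h_{\mathcal K_t}(\mathbf x)\}$ are arbitrage-free and pointwise non-increasing in $t$. Consequently, Algorithm 1 is resale-proof.*

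*Proof.* Each $P_t$ is a maximum of linear functions with nonnegative coefficients, so it is arbitrage-free. The sets $\mathcal K_t$ are nested, so $P_{t+1}\le P_t$. If $S\subseteq[t-1]$ covers $\mathbf x_t$, then
$$p_t=P_t(\mathbf x_t)\le\sum_{s\in S}P_t(\mathbf x_s)\le\sum_{s\in S}P_s(\mathbf x_s)=\sum_{s\in S}p_s.\qquad\blacksquare$$

### B. Incorporating Uncertainty

The mechanism of [1] absorbs uncertainty with an additive buffer. That is costly here, because discounts on many small queries add up to a large discount on their sum. Algorithm 1 instead uses the proportional buffer $\epsilon\bar p_t$. It ignores feedback on queries that are too small for this buffer to absorb the noise.

**Lemma 2.** *In every round, $\theta^*\in\mathcal K_t$.*

*Proof.* In a round with a cut, $\delta\le\epsilon^2\le\epsilon q_t\le\epsilon\bar p_t$. Therefore
$$\langle\mathbf x_t,\theta^*\rangle\le v_t+\delta<(1-2\epsilon)\bar p_t+\delta\le(1-\epsilon)\bar p_t.\qquad\blacksquare$$

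### C. Performance Analysis

#### 1) Time and Space Complexities

Each round requires one linear program in $n$ variables. With the parameter of Theorem 1, at most $\Lambda$ cuts are made. The program thus has at most $2n+\Lambda$ constraints, and the broker stores $O(n\Lambda)$ numbers. This is far more than the $O(n^2)$ numbers stored in [1]. Theorem 4 in the Appendix shows that, for fixed $n\ge2$, any deterministic resale-proof mechanism with regret $O(\Lambda)$ needs memory polynomial in $T$.

#### 2) Worst-Case Regret

We proceed from the geometric lemmas to the theorem. Lemmas 3 and 4 bound the number of cuts. Lemma 5 shows that caps in random directions are small. Lemmas 6 and 7 turn this into lower bounds for deterministic and randomized mechanisms, and Lemma 8 treats uncertainty.

We use the Bourgain–Milman inequality [8] in the form recorded in [7, Fact 2]. There is an absolute constant $\beta\in(0,1]$ such that every convex body $D\subset\mathbb R^k$ with the origin in its interior satisfies
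$$\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge\beta^k/k!. \tag{2}$$

The next estimate says that a cut which removes little from a body adds much to its polar. It is due to Naszódi, Nazarov, and Ryabogin [7, proof of Lemma 7], and we include their argument.

**Lemma 3.** *Let $n\ge2$ and $0<\epsilon<1$. Let $B'\subseteq B\subset\mathbb R^n$ be convex bodies with the origin in their interiors. If $h_{B'}(\mathbf x)\le(1-\epsilon)h_B(\mathbf x)$ for some $\mathbf x\ne0$, then*
$$\operatorname{vol}(B\setminus B')\operatorname{vol}(B'^\circ\setminus B^\circ)\ge\frac{\beta^{n-1}\epsilon^{n+1}}{n\cdot n!}.$$

*Proof.* The product is invariant under invertible linear maps. We may thus assume that $\mathbf x=\mathbf e_n$, $h_B(\mathbf e_n)=1$, and $\mathbf e_n\in B$. Let
$$D=\{\mathbf w\in\mathbb R^{n-1}:(\mathbf w,1-\epsilon)\in B\}.$$
The origin is interior to $D$, since $(1-\epsilon)\mathbf e_n$ is interior to $B$. The pyramid with base $D\times\{1-\epsilon\}$ and apex $\mathbf e_n$ has its interior in $B\setminus B'$. Its volume is $\epsilon\operatorname{vol}(D)/n$.

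Every point of $B'$ has the form $(\mathbf w,1-\lambda\epsilon)$ with $\lambda\ge1$. The segment joining it to $\mathbf e_n$ lies in $B$, so $\mathbf w\in\lambda D$. Its inner product with $(\epsilon\mathbf y,1)$ is therefore at most 1 for every $\mathbf y\in D^\circ$. So is its inner product with $(1+\epsilon)\mathbf e_n$.

Hence $B'^\circ$ contains the pyramid with base $\epsilon D^\circ\times\{1\}$ and apex $(1+\epsilon)\mathbf e_n$. The interior of this pyramid misses $B^\circ$, because $\mathbf e_n\in B$. Its volume is $\epsilon^n\operatorname{vol}(D^\circ)/n$. Multiplying the two volumes and applying (2) proves the claim. ∎

Along a nested sequence, both kinds of set differences are disjoint, so the estimate can be summed.

**Lemma 4.** *Algorithm 1 makes at most $(C_1/\epsilon)^{(n+1)/2}$ cuts, where $C_1=16/\beta$.*

*Proof.* We may assume $\epsilon<1/4$. For $n=1$, each cut lowers the right endpoint of $\mathcal K_t$ by at least $\epsilon$, so there are at most $1/\epsilon$ cuts.

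For $n\ge2$, define
$$B_t=\{\mathbf y:\text{there is }\theta\in\mathcal K_t\text{ with }|y_i|\le\theta_i\text{ for all }i\}.$$
These are nested convex bodies, and $h_{B_t}=h_{\mathcal K_t}$ on $\mathcal X$. By Lemma 2, $[-1,1]^n\subseteq B_t\subseteq[-2,2]^n$. It follows that $\operatorname{vol}(B_t)\le4^n$ and $\operatorname{vol}(B_t^\circ)\le2^n/n!$.

Suppose that $m$ cuts are made. Lemma 3 and the Cauchy–Schwarz inequality give
$$m\sqrt{\frac{\beta^{n-1}\epsilon^{n+1}}{n\cdot n!}}\le\sum_t\sqrt{\operatorname{vol}(B_t\setminus B_{t+1})\operatorname{vol}(B_{t+1}^\circ\setminus B_t^\circ)}\le\sqrt{\frac{8^n}{n!}}.$$
Thus $m^2\le n8^n\beta^{1-n}\epsilon^{-(n+1)}\le(C_1/\epsilon)^{n+1}$. ∎

We turn to lower bounds. Let $\mathcal D$ be the distribution of $\mathbf u/n$, where $\mathbf u$ is uniform on $[1/2,1]^n$. Queries in its support lie in $\mathcal X$ and, without noise, have value at least $1/2$. The next proof adds a normal vector to a point of the body, a device used by Bronshtein and Ivanov [9] for polytope approximation.

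**Lemma 5.** *Let $K\subseteq[1,2]^n$ be nonempty, compact, and convex, and let $0<\eta\le1/16$. With $C_2=900$,*
$$\mathbb E_{\mathbf x\sim\mathcal D}\operatorname{vol}\{\theta\in K:\langle\mathbf x,\theta\rangle\ge h_K(\mathbf x)-\eta\}\le(C_2\eta)^{(n+1)/2}.$$

*Proof.* The expectation is $2^n$ times the volume of
$$\{(\mathbf u,\theta)\in[1/2,1]^n\times K:h_K(\mathbf u)-\langle\mathbf u,\theta\rangle\le n\eta\}.$$
Apply the volume-preserving substitution $(\mathbf u,\theta)\mapsto(\mathbf z,\theta)$, where $\mathbf z=\mathbf u+\theta\in[3/2,3]^n$. Fix $\mathbf z$ with a nonempty fiber, and let $\pi$ be the point of $K$ nearest to $\mathbf z$. Every $\theta$ in the fiber satisfies
$$n\eta\ge\langle\mathbf z-\theta,\pi-\theta\rangle=\|\pi-\theta\|_2^2+\langle\mathbf z-\pi,\pi-\theta\rangle. \tag{3}$$
The last term is nonnegative by the nearest-point property. Hence $\|\pi-\theta\|_2\le\sqrt{n\eta}$, and
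$$\|\mathbf z-\pi\|_2\ge\|\mathbf u\|_2-\sqrt{n\eta}\ge\sqrt n/4.$$
The last term of (3) also lies in $[0,n\eta]$, which confines $\theta$ to a slab of width at most $4\sqrt n\,\eta$.

Let $V_{n-1}$ be the volume of the unit ball in $\mathbb R^{n-1}$. The fiber has volume at most $4\sqrt n\,\eta\,V_{n-1}(n\eta)^{(n-1)/2}$. Integrating the standard Gaussian density over the ball of radius $\sqrt n$ shows that
$$V_{n-1}n^{(n-1)/2}\le e^{n/2}(2\pi)^{(n-1)/2}\le5^n,$$
where $\pi$ now denotes the usual constant. The expectation is therefore at most $3^n\cdot4\sqrt n\cdot5^n\eta^{(n+1)/2}\le30^{n+1}\eta^{(n+1)/2}$. ∎

**Lemma 6.** *Every deterministic resale-proof mechanism has regret at least $\Lambda/(8C_2)$ on some noiseless instance.*

*Proof.* Put $\eta=T^{-2/(n+3)}/(4C_2)$ and $m=\lceil\Lambda/2\rceil$. Then $(C_2\eta)^{(n+1)/2}\le1/(4\Lambda)$, $m\le\Lambda$, and $T-m+1\ge T/2$.

Start with $K_1=[1,2]^n$. At step $t\le m$, use Lemma 5 to choose $\mathbf x_t$ in the support of $\mathcal D$ whose cap of depth $\eta$ in $K_t$ has volume at most $1/(4\Lambda)$. If $p_t\ge h_{K_t}(\mathbf x_t)-\eta$, report a rejection and set
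$$K_{t+1}=\{\theta\in K_t:\langle\mathbf x_t,\theta\rangle\le p_t\}.$$
Otherwise, stop. All sets constructed have volume at least $3/4$. Their interior points are consistent with all rejections reported so far.

*Case 1 (the process stops at step $t$).* Choose an interior point $\theta^*$ of $K_t$ with $\langle\mathbf x_t,\theta^*\rangle>p_t+\eta$, and repeat $\mathbf x_t$ until round $T$. A deal occurs in round $t$, so all later prices are at most $p_t$. The regret is at least $\eta T/2=\Lambda/(8C_2)$.

*Case 2 (all $m$ prices are rejected).* Any interior point of $K_{m+1}$ gives regret at least $m/2\ge\Lambda/4$. ∎

Against a randomized mechanism, an instance fixed in advance cannot know which query to repeat. We use covers instead.

**Lemma 7.** *Let $k$ and $m$ be positive integers satisfying*
$$6nk\le T,\qquad m\le T/3,\qquad m(8C_2n/k)^{(n+1)/2}\le1/2,\qquad\gamma\le1/(2k).$$
*Every randomized $\gamma$-resale-proof mechanism has expected regret at least $\frac14\min\{m/2,\ T/(6n^2k)\}$ on some noiseless instance.*

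*Proof.* Draw $\theta^*$ uniformly from $[1,2]^n$. Independently, generate the queries in three phases:

1. Submit $m$ independent samples from $\mathcal D$.
2. For each $i\in[n]$, submit $\lfloor T/(3n)\rfloor$ copies of the small query $\mathbf e_i/(nk)$.
3. Submit $\mathbf z=\mathbf 1/n$ in all remaining rounds, of which there are at least $T/3$.

It suffices to bound the average regret for each fixed outcome of the mechanism's coins. Let $G$ be the event that either Phase 1 has no deal, or its first deal, in round $\tau$, satisfies $v_\tau-p_\tau\ge4/k$.

*Step 1: $\Pr(G)\ge1/4$.* Put $\eta=8n/k$. The third hypothesis implies $\eta\le1/16$. For $t\le m$, let $p_t^0$ be the price posted after $t-1$ rejections, and define
$$K_t=\{\theta\in[1,2]^n:\langle\mathbf x_s,\theta\rangle\le p_s^0\text{ for all }s<t\},\qquad A_t=\{\theta\in K_t:\langle\mathbf x_t,\theta\rangle\ge p_t^0\}.$$
Up to a null set, the first deal occurs in round $t$ exactly when $\theta^*\in A_t$. We ignore rounds with $A_t$ empty, and call $t$ *shallow* if $h_{K_t}(\mathbf x_t)-p_t^0\le\eta$. The set $K_t$ is independent of $\mathbf x_t$. By Lemma 5, the first deal falls in a shallow round of Phase 1 with probability at most $m(C_2\eta)^{(n+1)/2}\le1/2$.

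Now condition on the queries, and let $t$ be a round that is not shallow. Contract $A_t$ by the factor $1-1/(2n)$ toward a maximizer of $\langle\mathbf x_t,\cdot\rangle$ on $K_t$. The image lies in $A_t$ and has at least half its volume. On the image,
$$\langle\mathbf x_t,\theta\rangle-p_t^0\ge\eta/(2n)=4/k.$$
So $G$ has conditional probability at least $1/2$ given that no shallow first deal occurs, and $\Pr(G)\ge1/4$.

*Step 2: the regret on $G$.* If Phase 1 has no deal, its regret is at least $m/2$.

If one of the $n$ small queries is sold fewer than $k$ times, it is rejected at least $T/(3n)-k\ge T/(6n)$ times. Each rejection costs at least $1/(nk)$, for a total of at least $T/(6n^2k)$.

Otherwise, take the sale in round $\tau$ together with $\lceil k(1-nx_{\tau,i})\rceil\le k$ sales of $\mathbf e_i/(nk)$ for each $i$. These sales cover $\mathbf z$, with an excess of at most $1/(nk)$ in each coordinate. Their total value is thus at most $\langle\mathbf z,\theta^*\rangle+2/k$. Each was sold at or below its value, and sale $\tau$ at least $4/k$ below it. Their total price is therefore at most $\langle\mathbf z,\theta^*\rangle-2/k\le2$. By (1), every price in Phase 3 is at most
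$$\langle\mathbf z,\theta^*\rangle-2/k+2\gamma\le\langle\mathbf z,\theta^*\rangle-1/k.$$
Phase 3 then costs at least $T/(3k)\ge T/(6n^2k)$. Together with Step 1, this proves the lemma. ∎

The next lemma shows that the square-root dependence on $\delta$ is unavoidable, even when $\theta^*$ is known and the noise is independent and symmetric. Without the resale constraint, the dependence is linear [1].

**Lemma 8.** *Every randomized resale-proof mechanism has worst-case regret at least $\sqrt\delta\,T/4-1/2$.*

*Proof.* Assume $\delta>0$. Let $\theta^*=2\cdot\mathbf 1$, let the $\delta_t$ be independent and uniform on $\{-\delta,\delta\}$, and put $k=\lfloor\delta^{-1/2}\rfloor$. Submit $\mathbf e_1/k$ in the first $\lfloor T/2\rfloor$ rounds and $\mathbf e_1$ afterwards. Since $k\delta\le1$, no market value is below its reserve price.

Call a price in the first part *low* if it is at most $2/k-\delta$. Low prices are always accepted. Any other price is rejected with conditional probability at least $1/2$, so it costs at least $1/(2k)$ in expectation.

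Let $E$ be the event that at least $k$ prices are low. Outside $E$, at least $T/2-k$ prices are not low. On $E$, condition (1) caps every price in the second part at $2-k\delta$, while the mean value is 2. The expected regret is therefore at least
$$\Pr(E^c)\Big(\frac T{4k}-\frac12\Big)+\Pr(E)\frac{k\delta T}2.$$
The claim follows from $\delta^{-1/2}/2\le k\le\delta^{-1/2}$. ∎

**Theorem 1.** *The following hold for all $n,T\ge1$ and $\delta\in[0,1]$, with absolute constants.*

*(a) Algorithm 1 with $\epsilon=\max\{C_1T^{-2/(n+3)},\sqrt\delta\}$ is resale-proof and has worst-case regret $O(T^{(n+1)/(n+3)}+\sqrt\delta\,T)$.*

*(b) Every deterministic resale-proof mechanism has worst-case regret $\Omega(T^{(n+1)/(n+3)}+\sqrt\delta\,T)$.*

*(c) Every randomized resale-proof mechanism has worst-case regret $\Omega(n^{-3}T^{(n+1)/(n+3)}+\sqrt\delta\,T)$.*

*Proof.* (a) Lemma 1 gives resale-proofness. There are four kinds of rounds:

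- A deal costs at most $\bar p_t+\delta-(1-2\epsilon)\bar p_t\le5\epsilon$, by Lemma 2.
- A rejected reserve price costs nothing.
- A rejection with $q_t<\epsilon$ costs at most $2\epsilon+\delta\le3\epsilon$.
- Any other round makes a cut and costs at most 3.

Lemma 4 allows at most $\Lambda$ cuts. The regret is thus at most $3\Lambda+5\epsilon T=O(\Lambda+\sqrt\delta\,T)$.

(b), (c) Every mechanism has worst-case regret at least $1/2$. Indeed, let $\mathbf x_1=\mathbf e_1$, and let $\theta_1^*$ be uniform on $\{1,2\}$. The expected value is $3/2$, and the expected revenue is at most 1. Averaging this bound with Lemma 8 gives the lower bound $\sqrt\delta\,T/8$. Part (b) now follows from Lemma 6.

For (c), take $k=\lceil32C_2nT^{2/(n+3)}\rceil$ and $m=\lceil\Lambda/6\rceil$. Then $m(8C_2n/k)^{(n+1)/2}\le m/(4\Lambda)\le1/4$. If $T\ge6nk$, then also $m\le T/3$, and Lemma 7 gives $\Omega(\Lambda/n^3)$. If $T<6nk$, then $\Lambda=O(n^2)$, and the bound $1/2$ suffices. ∎

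In particular, when $\delta=0$, a deterministic resale-proof broker can achieve regret $o(T)$ if and only if $n=o(\log T)$.

## IV. Extensions

We now weaken the resale constraint in two ways. Throughout this section, $\delta=0$.

### A. Tolerating a Resale Margin

Reselling has costs, so the broker may accept small violations of resale-proofness. She can then run an unconstrained mechanism above an artificial reserve price, which is set high enough to keep every sale safe.

We use two known results. Liu, Paes Leme, and Schneider [5, Theorem 2.5 and Section 2.4] give a deterministic unconstrained mechanism $\mathcal A$ with regret $O(n\log\log T+n\log n)$ for weights in $[-1,1]^n$ and $\|\mathbf x_t\|_1\le1$. It applies here after scaling by 2. Kleinberg and Leighton [6] show that selling identical goods with a fixed unknown value in $[0,1]$ requires regret $\Omega(\log\log T)$, even with randomization.

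**Theorem 2.** *For $T\ge16$ and $0<\gamma\le1$, the minimax regret of $\gamma$-resale-proof mechanisms, deterministic or randomized, is*
$$\Theta_n\Big(\min\big\{T^{(n+1)/(n+3)},\ \gamma^{-(n+1)/2}\big\}+\log\log T\Big).$$

*Proof. Upper bound.* Put $\epsilon=\gamma/(1+\gamma)$ and $\mathcal K_1=[1,2]^n$. In round $t$, let
$$\bar p_t=h_{\mathcal K_t}(\mathbf x_t),\qquad r_t=\max\{q_t,(1-\epsilon)\bar p_t\}.$$
Obtain a proposal $p_t'$ from $\mathcal A$, and post the point of $[r_t,\bar p_t]$ nearest to it.

Suppose that $p_t'<r_t$ and the posted price is rejected. Then $r_t>v_t\ge q_t$, so $r_t=(1-\epsilon)\bar p_t$. Cut $\mathcal K_t$ by $\langle\mathbf x_t,\theta\rangle\le(1-\epsilon)\bar p_t$, and restore $\mathcal A$ to its state before the round. This cut retains $\theta^*$. The proof of Lemma 4 applies to these cuts and bounds their number by $(C_1/\epsilon)^{(n+1)/2}$.

In every other round, leave $\mathcal K_t$ unchanged and give $\mathcal A$ the response that $p_t'$ would have received. This response is known:

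- If $p_t'=p_t$, it is the observed response.
- If $p_t'>\bar p_t$, it is a rejection.
- If $p_t'<r_t$, it is an acceptance, because $r_t$ was accepted.

In each case our regret is at most that of $\mathcal A$, by a comparison like [1, Lemma 1]. The total regret is thus at most
$$2(2C_1/\gamma)^{(n+1)/2}+O(n\log\log T+n\log n).$$
For any cover $S$, we have $p_t\le\bar p_t\le\sum_{s\in S}\bar p_s\le(1+\gamma)\sum_{s\in S}p_s$, so (1) holds. Choosing the better of this mechanism and Algorithm 1 proves the upper bound.

*Lower bound.* Let $\mathbf x_t=\mathbf e_1$ throughout. Subtracting 1 from all values and prices does not increase regret, so [6] gives $\Omega(\log\log T)$.

Next, put $\kappa=\min\{T^{2/(n+3)},1/\gamma\}$. We need the bound $\Omega_n(\kappa^{(n+1)/2})$, and may assume that $\kappa$ exceeds a large constant depending on $n$. The integers
$$k=\lfloor\kappa/(6n)\rfloor,\qquad m=\Big\lfloor\tfrac12\big(k/(8C_2n)\big)^{(n+1)/2}\Big\rfloor$$
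satisfy the hypotheses of Lemma 7. Both $m$ and $T/k$ are $\Omega_n(\kappa^{(n+1)/2})$, which completes the proof. ∎

### B. Excluding Arbitrage Only Within a Round

Suppose instead that answers expire after one round, but a consumer may split her query into cheaper ones. The broker then announces an arbitrage-free menu $P_t\ge\|\cdot\|_1$ before round $t$ and charges $p_t=P_t(\mathbf x_t)$. Menus in different rounds need not be related.

The upper bound below combines centroid cuts with the density update of Paes Leme, Podimata, and Schneider [10]. It uses the log-concave form of Grünbaum's inequality: a halfspace containing the centroid of a log-concave density has at least a $1/e$ fraction of its mass [11].

**Theorem 3.** *For $n\ge2$ and $T\ge2n$, the minimax regret with arbitrage-free menus, deterministic or randomized, is $\Theta(n\log(T/n))$.*

*Proof. Upper bound.* Put $\epsilon=n/T\le1/2$. Maintain a log-concave function $f_t$ on $[1,2]^n$, starting from $f_1=1$, and let $\mathbf c_t$ be its centroid. Announce
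$$P_t(\mathbf x)=\max\{\|\mathbf x\|_1,\langle\mathbf x,\mathbf c_t-\epsilon\mathbf 1\rangle\},$$
which is arbitrage-free as in Lemma 1.

After a rejection, set the function to zero wherever $\langle\mathbf x_t,\theta-\mathbf c_t\rangle>0$. This multiplies its integral by at most $1-1/e\le e^{-1/3}$. After a deal, multiply the function by $1+\frac12\langle\mathbf x_t,\theta-\mathbf c_t\rangle$. This factor is positive and affine, so it preserves log-concavity. It also preserves the integral, by the definition of $\mathbf c_t$.

Let $W=\{\theta\in[1,2]^n:\|\theta-\theta^*\|_\infty\le\epsilon\}$, whose volume is at least $\epsilon^n$. A rejection implies $\langle\mathbf x_t,\theta^*\rangle<\langle\mathbf x_t,\mathbf c_t\rangle-\epsilon q_t$, so it leaves the function unchanged on $W$. After a deal, $R_t\in[0,1]$ and $\langle\mathbf x_t,\theta-\mathbf c_t\rangle\ge R_t-2\epsilon$ on $W$. The factor there is at least
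$$1+R_t/2-\epsilon\ge(1+R_t/2)(1-\epsilon)\ge e^{R_t/3-2\epsilon}.$$
If there are $F$ rejections, we obtain
$$e^{-F/3}\ge\int f_{T+1}\ge\epsilon^n\exp\Big(\tfrac13\sum_{\text{deals}}R_t-2n\Big).$$
The regret is therefore at most $2F+\sum_{\text{deals}}R_t\le6n\ln(T/n)+12n$.

*Lower bound.* Use $J=\lfloor n/2\rfloor$ blocks of $L=\lfloor T/J\rfloor\ge T/n$ rounds each. Block $j$ concerns coordinates $2j-1$ and $2j$. Their weights are $1+a$ and $2-a$, with $a$ uniform on $[0,1]$ and independent across blocks.

Put $\mathbf y=\mathbf e_{2j-1}/2$, $\mathbf y'=\mathbf e_{2j}/2$, and $\rho=(\ln L)/(4L)\le1/4$. Independently in each round of the block, submit $\mathbf y$ or $\mathbf y'$ with probability $\rho$ each, and $\mathbf y+\mathbf y'$ otherwise. The last query always has value $3/2$, so it reveals nothing about $a$.

Fix the mechanism's coins and the earlier blocks. Given the history before round $t$, the variable $a$ is uniform on an interval of some length $\ell$. Let
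$$g=\max\{0,\ 3/2-P_t(\mathbf y)-P_t(\mathbf y')\}.$$
Arbitrage freeness forces regret at least $g$ on $\mathbf y+\mathbf y'$. The values of $a$ for which both $\mathbf y$ and $\mathbf y'$ would sell form an interval of length at most $2g$, and a rejection costs at least $1/2$. The conditional expected regret is thus at least
$$\frac g2+\frac\rho2\Big(1-\frac{2g}\ell\Big).$$
This is at least $\rho/2$ whenever $\ell\ge2\rho$.

Let $M$ be the number of rounds in the block with query $\mathbf y$ or $\mathbf y'$. Given the queries, the possible responses divide $[0,1]$ into at most $2^M$ intervals. Hence
$$\Pr(\ell<2\rho)\le2\rho\,\mathbb E2^M=2\rho(1+2\rho)^L\le\frac{\ln L}{2\sqrt L}\le\frac1e.$$
Each block therefore costs at least $L\rho/4=(\ln L)/16$ in expectation. Summing over the $J$ blocks completes the proof. ∎

## V. Related Work

### A. Data Market Design

Koutris *et al.* [2] developed arbitrage-free query pricing, and Lin and Kifer [12] studied it for general queries. Li and Miklau [13] proposed consistency criteria for interactive purchases. Li *et al.* [3] treated noisy queries with privacy compensation. Chen, Koutris, and Kumar [4] characterized arbitrage freeness under Gaussian noise by monotonicity and subadditivity in precision. Our covering relation is modeled on [3] and [4].

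Revenue maximization under arbitrage constraints has been studied as an offline problem [14], [15]. Niu *et al.* [1] and Chen, Huh, and Kandasamy [16] studied online learning of data prices, without constraints imposed by past sales. The present work applies the arbitrage inequality to the sales record of a learning broker.

### B. Contextual Dynamic Pricing

Kleinberg and Leighton [6] established the $\log\log T$ rate for identical goods. Cohen, Lobel, and Paes Leme [17] introduced the ellipsoid approach on which [1] builds. Paes Leme and Schneider [18] attained doubly logarithmic regret with features, and Liu *et al.* [5] improved its dependence on the dimension. Recent work addresses corrupted feedback [19] and drifting values [20]. These mechanisms may raise prices after a sale, and Theorem 1 shows that logarithmic regret is impossible without violating resale-proofness.

The closest constraints in online learning are monotone action sequences [21], markdown pricing [22], and price protection [23]. Those works concern a single product or a scalar action, and they contain the idea that irreversible price reductions must be made slowly. Fairness in hindsight [24] relates a decision to earlier decisions on similar contexts. Our constraint relates a price to *sums* of earlier prices. This is what allows Lemma 7 to use queries fixed in advance, and it is the source of the $\sqrt\delta\,T$ term.

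## VI. Conclusion

We have determined the cost of learning query prices without creating resale arbitrage. The deterministic minimax regret is $\Theta(T^{(n+1)/(n+3)}+\sqrt\delta\,T)$, and it is attained by discounting the support function of the knowledge set. For fixed $n$, tolerating a constant resale margin restores doubly logarithmic regret, while excluding arbitrage only within rounds gives logarithmic regret. Two questions remain open: the exact dependence on $n$ for randomized mechanisms, where our bounds differ by a factor $O(n^3)$, and the optimal rate for independent and identically distributed queries.

## Appendix

A deterministic mechanism has *$b$ bits of memory* if it carries only a state $\sigma\in\{0,1\}^b$ between rounds. Its price may be any function of $(t,\sigma,\mathbf x_t)$. Its next state may be any function of these and the response.

**Theorem 4.** *For $n,T\ge2$, every deterministic resale-proof mechanism with $b$ bits of memory has worst-case regret $\Omega_n\big(T(b+\log T)^{-2/(n-1)}\big)$, even when $\delta=0$.*

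*Proof.* Put $N=b+\lceil\log_2T\rceil+1$. By packing the positive part of the sphere, choose nonnegative Euclidean unit vectors $\mathbf w_1,\dots,\mathbf w_N$ at pairwise distance $\Omega_n(N^{-1/(n-1)})$. Define
$$\mathbf y_i=\mathbf w_i/\sqrt n\in\mathcal X,\qquad\theta_i=\mathbf 1+\mathbf w_i,\qquad\theta_0=\mathbf 1.$$
For distinct $i,j\in[N]$, we have $\langle\mathbf y_i,\theta_i-\theta_j\rangle=\|\mathbf w_i-\mathbf w_j\|_2^2/(2\sqrt n)$. Also, $\langle\mathbf y_i,\theta_i-\theta_0\rangle=1/\sqrt n$. Let $\eta=\Omega_n(N^{-2/(n-1)})$ be the smallest of all these quantities.

Let $L(t,\sigma)$ be the set of $i\in[N]$ for which the mechanism, in round $t$ and state $\sigma$, would price $\mathbf y_i$ at or below $\langle\mathbf y_i,\theta_i\rangle-\eta$. If $i\notin L(t,\sigma)$, the price of $\mathbf y_i$ is rejected under every $\theta_j$ with $j\ne i$, including $j=0$. There are at most $T2^b<2^N$ sets $L(t,\sigma)$, so some $I\subseteq[N]$ differs from all of them.

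Consider a round $t\le\lceil T/2\rceil$ with current state $\sigma$. If $L(t,\sigma)\subseteq I$, the inclusion is strict. Submit $\mathbf y_i$ for some $i\in I\setminus L(t,\sigma)$ and report a rejection. The history remains consistent with $\theta_0$ and with every $\theta_j$ for $j\notin I$.

If instead $L(t,\sigma)$ contains some $j\notin I$, set $\theta^*=\theta_j$ and submit $\mathbf y_j$ in this and all later rounds. It is sold at least $\eta$ below its value, so (1) forces regret at least $\eta T/2$.

If the second case never occurs, set $\theta^*=\theta_0$. The first $\lceil T/2\rceil$ queries are all rejected, and each has value at least $1/\sqrt n\ge\eta$. The regret is again at least $\eta T/2$. ∎

For fixed $n\ge2$ and large $T$, regret $O(\Lambda)$ therefore requires $\Omega_n(T^{(n-1)/(n+3)})$ bits. A deterministic resale-proof mechanism that stores only an ellipsoid, with $O(\log T)$ bits per entry, has regret $\Omega_n\big(T/(\log T)^{2/(n-1)}\big)$ under every pricing and update rule.
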